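# Failure of Feedback Control Laws for Reflected FBSDEs with Almost Lipschitz Dependence on the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In verification theorems for reflected forward-backward stochastic differential equations, a feedback law is admissible only if it produces a state adapted to the driving Brownian motion. We ask whether such laws can approach the value when the control set is an interval and the diffusion coefficient $\sigma$ is slightly less than Lipschitz in the control. In each state dimension $n\ge2$ we construct problems, indexed by $a\ge0$, in which $\sigma\sigma^\top=I$, $\sigma$ is smooth in the state, and $\sigma$ has modulus $r\log^a(e/r)$ in the control. They share one Hamilton-Jacobi-Bellman equation, which has a classical solution. For $a\le1/2$, Lipschitz laws approach the value. For $a$ above a constant depending on $n$, every Borel law with an adapted solution is almost everywhere independent of the state, and a positive gap remains at every initial pair before the terminal time.

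## 1 Introduction

Dynamic programming treats a control problem in two stages. One solves the Hamilton-Jacobi-Bellman (HJB) equation, and then reads a feedback law from the solution. For costs defined by reflected backward stochastic differential equations (BSDEs), introduced by El Karoui et al. [5], the first stage was developed by Wu, Yu [16] and Buckdahn et al. [2]. The second is the subject of verification theorems. Extending the work of Zhou et al. [18] and Gozzi et al. [6], Liu, Hu and Wei [10] proved such theorems for reflected forward-backward equations (FBSDEs).

The first stage needs only continuity of the coefficients in the control. For the second, [10] adds Lipschitz continuity in the control, their condition (H3), so that Lipschitz laws are admissible. Their definition of admissibility, however, allows any measurable law whose closed-loop equation has a unique adapted solution. This suggests a question. *If (H3) is slightly weakened, can one still approach the value with some admissible law, however irregular?*

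Positive results on near-optimal Markov strategies go back to Krylov [7, Chapter 5], who also proved the sufficiency of the larger class of adjoint Markov strategies [8]. For Lipschitz policies in nondegenerate problems, see Pradhan, Yüksel [12]. Irregular laws can also be admissible. By Prokaj [13], Tanaka's equation becomes pathwise unique when its discontinuity is moved along a typical Brownian path.

On the negative side, logarithmic moduli appear at the borderline of multidimensional pathwise uniqueness in Watanabe, Yamada [15]. Markovian equations without strong solutions were given by Barlow [1], Cox, Robinson [4] and Luo, Zhao [11]. The equation in [4] comes from a control problem, for which that paper leaves a question on feedback controls open. These results concern particular equations. To obtain a gap in the value, one has to deal with all Borel laws at once.

We show that the answer is negative in every dimension $n\ge2$, even when the control set is $[0,1]$ and $\sigma$ is Hölder continuous in the control of every order below one. Theorem 4.1 concerns driftless systems with the block structure $(\mathrm S_a)$ defined below, for $a$ at least a constant $a_n$. It says that a Borel law with an adapted solution is a.e. a function of time alone. Theorem 5.1 applies it to a family of reflected problems with modulus $r\log^a(e/r)$ in the control. There is no gap for $a\le1/2$, and there is one for $a\ge a_n$. We do not optimize $a_n$, and the range $1/2<a<a_n$ is left open.

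The proof compares two copies of the state driven by almost identical noises, an idea used by Tsirelson [14] and Le Jan, Raimond [9]. We estimate their joint law in a negative Sobolev norm, as is done for transport noise by Coghi, Maurelli [3]. The main new ingredient is a trace inequality, Proposition 4.1. It shows that the copies are unlikely to be very close at places where the law crosses a level, and it needs no regularity of the level sets.

Section 2 formulates the problem. Section 3 proves the energy estimates. Section 4 contains the trace inequality and the main theorem, and Section 5 gives the example.

## 2 Preliminaries

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $\mathbb F$. Let $T>0$, and let $U\subseteq[0,1]$ be compact. For a progressively measurable $U$-valued control $u(\cdot)$ on $[t,T]$, consider
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,dB(s),\qquad X(t)=x\in\mathbb R^n,\tag{2.1}$$
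and the reflected BSDE
$$\begin{cases}\displaystyle Y(s)=\Phi(X(T))+\int_s^Tf(r,X,Y,Z,u)\,dr-(K(T)-K(s))-\int_s^TZ\,dB,\\[2mm] \displaystyle Y(s)\le h(s,X(s)),\qquad \int_t^T\big(h(s,X(s))-Y(s)\big)\,dK(s)=0,\end{cases}\tag{2.2}$$
where $K$ is continuous and increasing, with $K(t)=0$. The conditions of [10] are as follows.

**(H1).** $b,\sigma$ are continuous, and uniformly Lipschitz in $x$.

**(H2).** $f,\Phi,h$ are continuous and uniformly Lipschitz in $(x,y,z)$, and $\Phi\le h(T,\cdot)$.

**(H3).** $b,\sigma,f$ are Lipschitz in $u$.

Under (H1) and (H2), the cost is $J(t,x;u(\cdot))=Y(t)$ and the value is $V(t,x)=\operatorname{essinf}_{u(\cdot)}J(t,x;u(\cdot))$.

**Definition 2.1** ([10]). A Borel map $\mathbf u:[0,T]\times\mathbb R^n\to U$ is an *admissible feedback control law* if (2.1)–(2.2), with $u(s)=\mathbf u(s,X(s))$, has a unique $\mathbb F$-adapted solution from each initial pair.

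Let $V^{\rm fb}(t,x)$ be the essential infimum of the costs of these laws. Let $\mathcal L$ be the class of laws that are continuous in $t$ and uniformly Lipschitz in $x$.

For $a\ge0$ put $\omega_a(r)=r\log^a(e/r)$ on $(0,1]$, and $\omega_a(0)=0$. We study the following systems.

**$(\mathrm S_a)$.** $b=0$, $B=(B^1,\dots,B^{d_0})$ consists of $n$-dimensional blocks, and $\sigma\,dB=\sum_j\theta_j(x,u)\,dB^j$. Here $\theta$ is a Borel map into the unit sphere of $\mathbb R^{d_0}$, any two of its values have nonnegative inner product, and for some $c>0$,
$$|\theta(x,u_1)-\theta(y,u_2)|\ge c\big(|x-y|+\omega_a(|u_1-u_2|)\big)\qquad\text{if }|x-y|\le1 .$$

Under $(\mathrm S_a)$ we have $\sigma\sigma^\top=I$, so $X$ is a Brownian motion under every control.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure, and $P_\tau=e^{\tau\Delta/2}$. When a function $F$ on $\mathbb R^n$ occurs in a formula on $\mathbb R^n\times\mathbb R^n$, $F$ means $F(x)$ and $F'$ means $F(y)$. A prime never denotes a derivative. We put $\mathsf D=\nabla_x+\nabla_y$ and $\mathsf D^2=\mathsf D\cdot\mathsf D$.

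Fix a smooth, radially nonincreasing $\phi$ with $\phi=1$ for $|z|\le1/2$ and $\phi=0$ for $|z|\ge1$. If $q(x,y)$ vanishes for $|x-y|>\eta$ and $m(x)=\int q(x,y)\,dy$, then
$$\|\nabla m\|^2\le C\eta^{n-2}\|(\eta^{-2}-\Delta_y)^{-1/2}\mathsf Dq\|^2.\tag{2.3}$$
Indeed, $\nabla m(x)$ is the pairing of $\mathsf Dq(x,\cdot)$ with $\phi((\cdot-x)/(2\eta))$.

## 3 Closed-Loop Equations: Energy Estimates

Assume $n\ge2$ and $(\mathrm S_a)$. Let $\mathbf u$ be Borel, and suppose that
$$dX(t)=\sigma\big(X(t),\mathbf u(t,X(t))\big)\,dB(t),\qquad X(t_0)=x_0,\tag{3.1}$$
has an $\mathbb F$-adapted solution on $[t_0,T]$. Write $X=\mathsf F(B)$ with $\mathsf F$ measurable, and let $\varrho_t$ be the Gaussian density of $X(t)$.

For an integer $N\ge1$, let $\varepsilon=2^{-N}$. With $\tilde B$ an independent copy of $B$, set
$$\hat B=(1-\varepsilon^2)B+\sqrt{1-(1-\varepsilon^2)^2}\,\tilde B,\qquad \hat X=\mathsf F(\hat B).$$
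The pair $(X,\hat X)$ is exchangeable. Its cross-variation is $(1-\alpha(t,X,\hat X))I\,dt$, where
$$\alpha(t,x,y)=1-(1-\varepsilon^2)\,\theta(x,\mathbf u(t,x))\cdot\theta(y,\mathbf u(t,y)).$$
We have $\varepsilon^2\le\alpha\le1$, and
$$\alpha\ge c\big(\varepsilon^2+|x-y|^2+\omega_a(|\mathbf u-\mathbf u'|)^2\big)\qquad\text{if }|x-y|\le1.\tag{3.2}$$
Strong continuity of the Ornstein-Uhlenbeck semigroup on Wiener space gives
$$2n\,\mathbb E\int_{t_0}^T\alpha(t,X,\hat X)\,dt=\mathbb E|\hat X(T)-X(T)|^2\to0\qquad(N\to\infty).\tag{3.3}$$

Write the law of $(X(t),\hat X(t)-X(t))$ as $dx\,p_t(x,dz)$, where $p_t(x,\cdot)$ has mass $\varrho_t(x)$. By Itô's formula, in the sense of distributions,
$$\partial_tp=\tfrac12\Delta_xp-\nabla_x\cdot\nabla_z(\alpha p)+\Delta_z(\alpha p).\tag{3.4}$$
Let $\chi_k(z)=\phi(2^kz)-\phi(2^{k+1}z)$ for $1\le k<N$, and $\chi_N(z)=\phi(2^Nz)$. Define
$$m_k(t,x)=\int\chi_k(z)\,p_t(x,dz),\qquad o_j(t,x)=\int(1-\phi(2^jz))\,p_t(x,dz).$$
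For $j\le N$,
$$\varrho=o_j+\sum_{k=j}^Nm_k.\tag{3.5}$$

**Proposition 3.1.** *Let $\mathcal T\subset(t_0,T)$ be a compact interval.*

(i). *Let $1\le k\le N$ and $\eta=2^{-k}$. For a.e. $t\in\mathcal T$, the measure $\chi_k(y-x)\mathbb P(X(t)\in dx,\hat X(t)\in dy)$ has a symmetric density $q_k$. With $C$ independent of $k,N$,*
$$\int_{\mathcal T}\Big(\eta^2\|q_k\|^2+\|\omega_a(|\mathbf u-\mathbf u'|)q_k\|^2+\|(\eta^{-2}-\Delta_y)^{-1/2}\mathsf Dq_k\|^2\Big)dt\le Ck\eta^{2-n},\tag{3.6}$$
$$\int_{\mathcal T}\|\nabla m_k\|^2dt\le Ck.\tag{3.7}$$

(ii). *For fixed $j$, $o_j\to0$ in $L^2(\mathcal T;H^1(\mathbb R^n))$ as $N\to\infty$.*

*Proof.* (i). Let $O=\{\eta/8<|z|<2\eta\}$ if $k<N$, and $O=\{|z|<2\eta\}$ if $k=N$. By (3.2), $\alpha\ge c\eta^2$ for $z\in O$.

Choose smooth $\zeta_0,\dots,\zeta_{2n}$, functions of $(t,z)$ with values in $[0,1]$. They are supported in the product of a fixed compact subinterval of $(t_0,T)$ with $O$. We require that $\zeta_j=1$ on the support of $\zeta_{j+1}$, that $\zeta_{2n}=\chi_k$ for $t\in\mathcal T$, and that
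$$|\partial_t\zeta_j|+\eta|\nabla\zeta_j|+\eta^2|\Delta\zeta_j|\le C.$$
For $r>0$ let
$$G=(\eta^{-2}-\Delta_z)^{-1}e^{r\Delta_z}=\int_0^\infty e^{-s/\eta^2}e^{(r+s)\Delta_z}ds.$$
This is convolution with a positive kernel, also denoted by $G$. With integration over $(t,x,z)$, put
$$\mathcal A_j(r)=\|G^{1/2}\nabla_x(\zeta_jp)\|^2,\qquad\mathcal B_j(r)=\langle\alpha\zeta_jp,e^{r\Delta_z}(\zeta_jp)\rangle .$$

The Laplacian of $\log(\eta^2+z_1^2+z_2^2)$ is $4\eta^2(\eta^2+z_1^2+z_2^2)^{-2}$. Itô's formula therefore gives $\mathbb E\int\alpha\mathbf 1_{\{|\hat X-X|\le2\eta\}}dt\le Ck\eta^2$. Since $\varrho$ is bounded on the support of $\zeta_0$,
$$\mathcal B_0(r)\le Ck\eta^2r^{-n/2}.\tag{3.8}$$

Let $\zeta=\zeta_{j+1}$ and $q=\zeta p$. By (3.4),
$$\partial_tq-\tfrac12\Delta_xq-\Delta_z(\alpha q)=-\nabla_x\cdot\nabla_z(\alpha q)+p\,\partial_t\zeta+\alpha p\Delta\zeta+(\nabla_x-2\nabla_z)\cdot(\alpha p\nabla\zeta).$$
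After applying $G^{1/2}$, this is a heat equation in $(t,x)$. Its solution lies in $L^2$ and has compact support in time, and its right side lies in $L^2+\nabla_x\cdot L^2$. We may thus test with $Gq$, and the time derivative contributes zero.

We use $-\Delta_zG=e^{r\Delta_z}-\eta^{-2}G$. Positivity of the kernels and $\alpha\le1$ give
$$\|G^{1/2}\nabla_z(\alpha q)\|^2\le\langle\alpha q,e^{r\Delta_z}(\alpha q)\rangle\le\mathcal B_{j+1}.$$
Also $p|\partial_t\zeta|\le C\eta^{-2}\alpha\zeta_jp$. Consequently,
$$\tfrac12\mathcal A_{j+1}+\mathcal B_{j+1}\le\sqrt{\mathcal A_{j+1}\mathcal B_{j+1}}+C\big(\mathcal R+\sqrt{\mathcal A_{j+1}\mathcal R}\big),$$
where $\mathcal R=\langle\alpha\zeta_jp,(\eta^{-2}G+\eta^{-1}|\nabla G|)*(\zeta_jp)\rangle$.

Now use $\sqrt{\mathcal A\mathcal B}\le\frac13\mathcal A+\frac34\mathcal B$. The gradient of the heat kernel at time $s$ is bounded by $Cs^{-1/2}$ times the kernel at time $2s$, so
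$$\mathcal A_{j+1}(r)+\mathcal B_{j+1}(r)\le C\int_0^\infty e^{-s/\eta^2}\Big(\frac{\mathcal B_j(r+s)}{\eta^2}+\frac{\mathcal B_j(2r+2s)}{\eta\sqrt{r+s}}\Big)ds.$$
For $\nu\ge1/4$,
$$\Big(1+\frac{\eta^2}{r+s}\Big)^{\nu+1/2}\le\Big(1+\frac{\eta^2}s\Big)^{3/4}\Big(1+\frac{\eta^2}r\Big)^{\nu-1/4}.$$
Induction from (3.8) yields
$$\mathcal A_j(r)+\mathcal B_j(r)\le Ck\eta^{2-n}(1+\eta^2/r)^{n/2-j/4},\qquad1\le j\le2n.$$

For $j=2n$ the bound is independent of $r$. Since $\alpha\ge\varepsilon^2$, letting $r\downarrow0$ first shows that $\zeta_{2n}p\in L^2$. It then bounds $\int\alpha(\zeta_{2n}p)^2$ and $\|(\eta^{-2}-\Delta_z)^{-1/2}\nabla_x(\zeta_{2n}p)\|^2$ by $Ck\eta^{2-n}$. In the variables $(x,y)=(x,x+z)$, the operators $\nabla_x,\Delta_z$ become $\mathsf D,\Delta_y$. Hence (3.2) gives (3.6), and (2.3) gives (3.7).

(ii). Integrating (3.4) against $1-\phi(2^jz)$ gives $(\partial_t-\frac12\Delta)o_j=f_0+\nabla\cdot f_1$, with $|f_0|+|f_1|\le C_j\int\alpha\,p_t(x,dz)$. On compact time intervals, $o_j,f_0,f_1$ are uniformly bounded, and they tend to zero in $L^1$ by (3.3). So they tend to zero in $L^2$. The energy estimate for the heat equation, with a time cutoff, proves (ii). $\square$

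## 4 Closed-Loop Equations: Rigidity

### 4.1 A Trace Inequality

This subsection is independent of the control problem, and its notation is local.

Let $M$ exceed a sufficiently large constant depending on $n$. Let $1\le L\le\sqrt M$, and put
$$\beta=8\log M,\qquad\delta=L^2/M.$$
Let $F_\pm:\mathbb R^n\to[\delta,1]$ be Borel functions such that
$$|\log(F_+/F_-)|\le1,\quad\text{with equality wherever }F_+>3\delta.\tag{4.1}$$
In the application, the size of $F_\pm$ measures the distance from $\mathbf u$ to a level $\lambda$, and their ratio records the sign of $\mathbf u-\lambda$.

**Proposition 4.1.** *Let $q\in L^2(\mathbb R^{2n})$ be nonnegative, symmetric, and zero for $|x-y|>\beta^{-3}$. Suppose $m=\int q\,dy$ is bounded, and set*
$$\mathcal E=\|(1-\Delta_y)^{-1/2}\mathsf Dq\|^2+\sum_{i=\pm}\big\|\big(\sqrt{F_i}-\sqrt{F_i'}\big)q\big\|^2.$$
*Let $E$ be a Borel set of finite measure on which $|\log(P_1F_+/P_1F_-)|\le1/2$. Then, with $C_n$ depending only on $n$,*
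$$\int_Em\le\beta^{C_n}\bigg\{|E|^{1/2}\Big(\sqrt{M\mathcal E}+\frac{\|F_+^{-1/2}q\|}{\sqrt{ML}}+\|\mathbf 1_{\{F_+\le4\delta\}}q\|\Big)+\frac{\|m\|_\infty|E|}L\bigg\}.\tag{4.2}$$

We pair $q$ with a test function that follows the sign change to finer and finer scales. The test function comes from a Doob transform of Brownian motion, with slow killing. The first term of (4.2) pays for moving it, and the two terms containing $L$ pay for the killed mass. The remaining term accounts for the mass that survives.

*Proof.* Assume $|E|>0$ and $\mathcal E<\infty$. The symbol $\lesssim$ hides a factor $\beta^C$, with $C$ depending only on $n$.

*Step 1: the test function.* For $0\le t<1$ put $\tau=1-t$ and
$$H_\pm=P_\tau F_\pm,\quad\ell_\pm=\log H_\pm,\quad v_\pm=\nabla\ell_\pm,\quad R=\ell_+-\ell_-,\quad H=H_+.$$
Write $\ell=(\ell_+,\ell_-)$ and $v=(v_+,v_-)$. Then
$$M^{-1}\le\delta\le H_\pm\le1,\qquad|R|\le1,\qquad(\partial_t+\tfrac12\Delta)\ell_\pm=-\tfrac12|v_\pm|^2.$$
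Differentiate the Gaussian kernel and split the integral at distance $\beta\sqrt\tau$. Since $H_\pm\ge1/M$, this gives
$$|\nabla^jH_\pm|\le C\beta^j\tau^{-j/2}H_\pm,\qquad j\le3.\tag{4.3}$$
Thus $A_j=\tau^{j/2}|\nabla^jv|$ and $A=A_0+A_1+A_2$ satisfy $\sqrt\tau A\lesssim1$.

Define
$$I=e^{(\ell_++\ell_--\beta R^2)/2},\qquad\mathsf b=\nabla\log I=\tfrac12(v_++v_-)-\beta R(v_+-v_-),\qquad\mathsf k=\frac{|v|^2}{MH}.$$
Let $d\xi=\mathsf b(t,\xi)dt+dW$, with $W$ a Brownian motion, and let $\Gamma_t=\int_0^t\mathsf k(r,\xi_r)dr$. Start $\xi$ with the density
$$\mu_0=\rho*\mathbf 1_E,\qquad\rho(x)=c\beta^{3n}\exp\big(-\sqrt{1+\beta^6|x|^2}\big),\qquad\int\rho=1.$$
Write $\mathbf E$ for the resulting integral, whose total mass is $|E|$. Note that $0<\mu_0\le1$, $|\nabla\log\mu_0|\le\beta^3$ and $|\nabla^2\mu_0|\lesssim\mu_0$.

Define $\mu_t$ by $\int\mu_t\psi=\mathbf E[e^{-\Gamma_t}\psi(\xi_t)]$. Then
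$$\partial_t\mu=\tfrac12\Delta\mu-\nabla\cdot(\mathsf b\mu)-\mathsf k\mu.\tag{4.4}$$
Put $g=\sqrt\mu$, $\kappa=gg'$ and $\bar\kappa=\kappa\mathbf 1_{\{|x-y|\le2\}}$.

*Step 2: bounds for the test function.* We claim that
$$|\nabla^jg|\lesssim\tau^{-j/2}g\quad(j\le2),\qquad\int_0^1\!\!\int\frac{g^2|v|^2+|\nabla g|^2}H\,dx\,dt\lesssim M|E|,\tag{4.5}$$
$$\|\bar\kappa_t\|^2\lesssim|E|,\qquad\int_0^1\|\bar\kappa AH^{-1/2}\|^2dt\lesssim M|E|,\tag{4.6}$$
$$\int_0^1\big\|\bar\kappa v_iH^{-1/2}\mathbf 1_{\{|\ell_i-\ell_i'|\le1/L\}}\big\|^2dt\lesssim M|E|/L,\qquad i=\pm,\tag{4.7}$$
$$\limsup_{t\uparrow1}\int_{\{H(t,\cdot)>4\delta\}}\mu_t\le C|E|/M.\tag{4.8}$$

Let $\mathcal G=\partial_t+\frac12\Delta+\mathsf b\cdot\nabla-\mathsf k$. Then $|\mathsf b|\lesssim|v|$ and $|\mathcal G(1/H)|\lesssim|v|^2/H$. From any starting time and point, with $\Gamma$ counted from that time,
$$\mathbb E\int e^{-\Gamma_t}\frac{|v|^2}H(t,\xi_t)\,dt=M\,\mathbb E\int e^{-\Gamma_t}d\Gamma_t\le M.\tag{4.9}$$
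Itô's formula is always applied below up to a time $t_1<1$, where all coefficients are smooth with bounded derivatives. We then let $t_1\uparrow1$.

To prove (4.5), put $\mathsf c=-I^{-1}(\partial_t+\frac12\Delta)I-\mathsf k$. This is a quadratic form in $v$ whose coefficients are polynomials in $\beta$, $R$ and $1/(MH)$. Hence $|\nabla\mathsf c|\lesssim|v|/\tau$ and $|\nabla^2\mathsf c|\lesssim\tau^{-2}$. Girsanov's theorem and time reversal of Brownian motion give $\mu_t(x)=\mathbb Ee^{\Psi(x)}$, where
$$\Psi(x)=\log I(t,x)+\log\frac{\mu_0}{I(0,\cdot)}(x+W_t)+\int_0^t\mathsf c(r,x+W_{t-r})\,dr.$$
They also show that, under $e^{\Psi(x)}dx\,d\mathbb P$, the path $(x+W_{t-r})_{r\le t}$ is distributed as $\xi$ weighted by $e^{-\Gamma_t}$. We have $|\nabla^j\Psi|\lesssim\tau^{-j/2}$ for $j=1,2$, which proves the first part of (4.5).

Put $\Lambda_t=1+\int_0^t|v(r,\xi_r)|(1-r)^{-1}dr$, so that $\tau\Lambda_t^2\lesssim1$. From $|\nabla\mu_t|^2/\mu_t\le\mathbb E[e^\Psi|\nabla\Psi|^2]$ we get
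$$\int\frac{|\nabla g_t|^2}H\,dx\lesssim\mathbf E\Big[e^{-\Gamma_t}\frac{|v|^2+\Lambda_t^2}H\Big].$$
Now $\frac d{dt}(\tau\Lambda^2)=-\Lambda^2+2\Lambda|v|$. So the drift of the nonnegative process $e^{-\Gamma}\tau\Lambda^2/H$ is at most $e^{-\Gamma}(-\frac12\Lambda^2+\beta^C|v|^2)/H$. Its initial value is at most $M$. Together with (4.9), this proves the rest of (4.5).

For (4.6), differentiate the equation for $\ell_\pm$ and use $\sqrt\tau A\lesssim1$. For $j=0,1$ this gives
$$|(\partial_t+\tfrac12\Delta)\nabla^jv|\lesssim\tau^{-1-j/2}(A_0+A_j),\qquad|\nabla(\tau A_j^2)|\lesssim A_j,$$
and therefore
$$\mathcal G(\tau A_j^2/H)\ge\big(A_{j+1}^2-\beta^C(A_0^2+A_j^2)\big)/H.$$
Since $0\le\tau A_j^2/H\lesssim M$, applying this for $j=0$ and then $j=1$ yields, from any starting pair,
$$\mathbb E\int e^{-\Gamma}A^2H^{-1}dt\lesssim M.\tag{4.10}$$

Next take two independent copies $\xi,\xi'$. The function $\psi(s)=\phi(s/2)\sqrt{s^2+L^{-2}}$ on $\mathbb R$ satisfies
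$$|\psi|+|\dot\psi|\le C,\qquad\ddot\psi\ge cL\mathbf 1_{\{|s|\le1/L\}}-C\mathbf 1_{\{|s|\le2\}}.$$
Apply Itô's formula to $e^{-\Gamma-\Gamma'}\psi(\ell_i-\ell_i')/H$, which is bounded by $CM$. Where $|\ell_i-\ell_i'|\le2$, $H$ and $H'$ are comparable. So the drift is at least
$$e^{-\Gamma-\Gamma'}\Big(\frac{cL|v_i|^2}{2H}\mathbf 1_{\{|\ell_i-\ell_i'|\le1/L\}}-\beta^C\Big(\frac{|v|^2}H+\frac{|v'|^2}{H'}\Big)\Big).$$
By (4.9), from any starting time and points,
$$\mathbb E\int e^{-\Gamma-\Gamma'}|v_i|^2H^{-1}\mathbf 1_{\{|\ell_i-\ell_i'|\le1/L\}}dt\lesssim M/L.\tag{4.11}$$

Let $\mathsf t$ be the first time at which $|\xi-\xi'|\le2$. Since $\int_0^1\|\mathsf b\|_\infty dt\lesssim1$ and $\mu_0\le1$, Gaussian tails give
$$\iint\mu_0(x)\mu_0(y)\,\mathbb P_{x,y}(\mathsf t<1)\,dx\,dy\lesssim|E|.$$
Because $\kappa^2=\mu\mu'$, this proves the first part of (4.6). The strong Markov property at $\mathsf t$, with (4.10) and (4.11), proves the second part and (4.7).

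For (4.8), observe that $R(t,\xi_t)$ has drift $-\beta R|\nabla R|^2$. Thus
$$\mathcal Ge^{\beta R^2/2}\le\tfrac\beta2(1-\beta R^2)e^{\beta R^2/2}|\nabla R|^2\le\beta|v|^2.$$
By (4.3) and the choice of $\rho$, we have $|R(0,\cdot)|\le3/4$ outside a set of $\mu_0$-mass at most $|E|/M$. Hence
$$e^{-\beta/2}\,\mathbf E\big[e^{-\Gamma_t}e^{\beta R(t,\xi_t)^2/2}\big]\le\big(e^{-7\beta/32}+M^{-1}+\beta Me^{-\beta/2}\big)|E|\le C|E|/M.$$
On $\{\Gamma_1<\infty\}$ we have $\int_0^1|\mathsf b|^2dt<\infty$. By localized Girsanov, the law of $\xi$ restricted to this event is absolutely continuous with respect to that of Brownian motion. Martingale convergence then gives $H_\pm(t,\xi_t)\to F_\pm(\xi_1)$ on this event. If also $F_+(\xi_1)\ge4\delta$, then $|R(t,\xi_t)|\to1$ by (4.1). On $\{\Gamma_1=\infty\}$ the weight $e^{-\Gamma_t}$ tends to zero. Fatou's lemma now proves (4.8).

*Step 3: evolution of the pairing.* Put $T_w\psi(x,y)=\psi(x+w,y+w)$ and $\mathsf P_\tau\psi=\mathbb E\,T_{W_\tau}\psi$. Let $q_t=\mathsf P_\tau q$. This kernel is nonnegative, symmetric and zero for $|x-y|>\beta^{-3}$, and its marginal is $P_\tau m$. By Schur's test,
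$$|\langle q_t,\psi_1\psi_2'\rangle|\le\|m\|_\infty\|\psi_1\|\|\psi_2\|.\tag{4.12}$$
By Plancherel, $\mathcal N_t=\|(1-\tau\Delta_y)^{-1}\mathsf Dq\|$ satisfies
$$\int_0^1\mathcal N_t^2\,dt=\|(1-\Delta_y)^{-1/2}\mathsf Dq\|^2\le\mathcal E.\tag{4.13}$$

Fix $t_1<1$, and write
$$[\psi]=\int_0^{t_1}\langle q_t,\kappa\psi\rangle dt,\qquad\chi=\phi((x-y)/2),\qquad\Xi=|v-v'|^2+|v|^2\min(1,|\ell-\ell'|^2).$$
With $\mathsf a=\nabla\log g$, (4.4) gives
$$(\partial_t-\tfrac12\mathsf D^2)\kappa+\tfrac12\mathsf D\cdot\big((\mathsf b+\mathsf b')\kappa\big)=\tfrac12\kappa\big(|\mathsf a-\mathsf a'|^2-(\mathsf a-\mathsf a')\cdot(\mathsf b-\mathsf b')-\mathsf k-\mathsf k'\big).$$
Completing the square and using symmetry, we obtain
$$\frac d{dt}\langle q_t,\kappa\rangle\ge\langle\mathsf Dq_t,\chi\mathsf b\kappa\rangle-\big\langle q_t,\kappa\big(\tfrac18|\mathsf b-\mathsf b'|^2+\mathsf k\big)\big\rangle.$$
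The first term is bounded in absolute value by $\mathcal N_t\|(1-\tau\Delta_y)(\chi\mathsf b\kappa)\|\lesssim\mathcal N_t\|\bar\kappa v\|$. Also $|\mathsf b-\mathsf b'|^2\lesssim\Xi$. Thus (4.6) and (4.13) imply
$$\langle q_0,\kappa_0\rangle\lesssim\langle q_{t_1},\kappa_{t_1}\rangle+\sqrt{M\mathcal E|E|}+[\Xi]+[\mathsf k].\tag{4.14}$$

*Step 4: the term $[\Xi]$.* We show that
$$[\Xi]\lesssim\sqrt{M\mathcal E|E|}.\tag{4.15}$$
Fix $i\in\{+,-\}$ and put
$$\bar H=H_i+H_i',\qquad\Upsilon_j=\mathsf D^j(H_i-H_i')/\bar H\quad(j=0,1).$$
Then $\Upsilon_0=\tanh((\ell_i-\ell_i')/2)$ and $v_i-v_i'=2\Upsilon_1-\Upsilon_0(v_i+v_i')$. By symmetry, it suffices to bound $[|v|^2\Upsilon_0^2]$ and $[|\Upsilon_1|^2]$.

Let $\mathsf h=\mathsf P_\tau((F_i-F_i')q)$. We first prove
$$\int_0^1\!\!\iint\frac{|\mathsf D\mathsf h|^2+\mathsf h^2|v|^2}{\bar H}\lesssim\mathcal E,\tag{4.16}$$
using the usual Bellman function argument for Carleson embeddings. Put
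$$Q=\mathsf h^2/\bar H,\qquad\nu=\mathsf D\log\bar H,\qquad S=|\mathsf D\mathsf h-\mathsf h\nu|^2/\bar H.$$
Jensen's inequality gives $\iint Q\le\iint q^2(F_i-F_i')^2/(F_i+F_i')\le2\mathcal E$. Direct differentiation gives
$$(\partial_t+\tfrac12\mathsf D^2)Q=S,\qquad|\mathsf DQ-Q\nu|\le2\sqrt{QS}.$$
In particular, $\int_0^1\iint S\le2\mathcal E$. For $\Theta\in\{\bar H,H_+,H_-\}$ we have $|\log\Theta|\le\beta$ and
$$(\partial_t+\tfrac12\mathsf D^2)(Q\log\Theta)=S\log\Theta-\tfrac12Q|\mathsf D\log\Theta|^2+\mathsf DQ\cdot\mathsf D\log\Theta.$$
For $\Theta=\bar H$, the right side is at least $\frac14Q|\nu|^2-(\beta+4)S$. Integration gives $\int_0^1\iint Q|\nu|^2\lesssim\mathcal E$. For $\Theta=H_\pm$, the right side is at most $-\frac14Q|v_\pm|^2+C(\beta S+Q|\nu|^2)$. Integration gives $\int_0^1\iint Q|v|^2\lesssim\mathcal E$. Since $|\mathsf D\mathsf h|^2/\bar H\le2S+2Q|\nu|^2$, (4.16) follows.

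For $j=0,1$ we have
$$q_t\bar H\Upsilon_j=\mathsf D^j\mathsf h+e_j,\qquad e_j=\mathbb E\big[(W_\tau/\tau)^j(q_t-T_{W_\tau}q)\,T_{W_\tau}(F_i-F_i')\big].\tag{4.17}$$
Multiplication by $F_i(x+w)$ commutes with $\Delta_y$. Therefore
$$|\langle q_t-T_wq,F_i(x+w)\psi\rangle|\le(|w|+\sqrt{n\tau})\,\mathcal N_t\,\|F_i(x+w)(1-\tau\Delta_y)\psi\|.$$
The same holds with $x,y$ interchanged. Apply Cauchy-Schwarz in $W_\tau$, and use $\mathbb EF_i(x+W_\tau)^2\le H_i$. This gives
$$|\langle e_j,\psi\rangle|\le C\tau^{(1-j)/2}\mathcal N_t\big(\|\bar H^{1/2}(1-\tau\Delta_x)\psi\|+\|\bar H^{1/2}(1-\tau\Delta_y)\psi\|\big).$$

Test (4.17) with
$$\psi_0=\chi\kappa|v|^2\Upsilon_0/\bar H,\qquad\psi_1=\chi\kappa\Upsilon_1/\bar H,$$
respectively. After integration in $t$, the left sides are the two quantities to be bounded. By (4.3), (4.5) and $\sqrt\tau A\lesssim1$,
$$\tau^{(1-j)/2}\bar H^{1/2}\big(|\psi_j|+\tau|\Delta_x\psi_j|+\tau|\Delta_y\psi_j|\big)\lesssim\bar\kappa\big(A/\sqrt H+A'/\sqrt{H'}\big).$$
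So the terms containing $e_j$ are $\lesssim\sqrt{M\mathcal E|E|}$, by (4.6) and (4.13). The terms containing $\mathsf D^j\mathsf h$ have the same bound, by (4.6) and (4.16). This proves (4.15).

*Step 5: the term $[\mathsf k]$.* Let $\varphi(s)=s\,\phi(Ls)$. It is supported in $\{|s|\le1/L\}$, and
$$|\varphi|\le1/L,\qquad|\dot\varphi|\le C,\qquad|\ddot\varphi|\le CL,\qquad|1-\dot\varphi(s)|\le CL^2\min(1,s^2).$$
It follows that
$$\tfrac12|v_i|^2\le\dot\varphi(\ell_i-\ell_i')\,v_i\cdot v_i'+CL^2\Xi.\tag{4.18}$$
Put $\mathsf G=\chi\kappa H^{-1}\varphi(\ell_i-\ell_i')v_i$. On the support of $q_t$,
$$\kappa H^{-1}\dot\varphi(\ell_i-\ell_i')\,v_i\cdot v_i'=-\nabla_y\cdot\mathsf G+H^{-1}\varphi(\ell_i-\ell_i')\,gv_i\cdot(\nabla g)'.$$
The last term is bounded by $CL^{-1}(g|v|/\sqrt H)(|\nabla g|/\sqrt H)'$. By (4.5) and (4.12), its pairing with $q_t$ has time integral $\lesssim\|m\|_\infty M|E|/L$.

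For the divergence term, let $\mathsf S_t=(1-L^{-2}\tau\Delta_y)^{-1}\nabla_y$. This operator commutes with $\mathsf P_\tau$ and with functions of $x$. Jensen's inequality gives $\|H^{-1/2}\mathsf P_\tau\psi\|\le\|F_+^{-1/2}\psi\|$. By Plancherel,
$$\int_0^1\|H^{-1/2}\mathsf S_tq_t\|^2dt\le\int_0^1\|\mathsf S_t(F_+^{-1/2}q)\|^2dt\le L^2\|F_+^{-1/2}q\|^2.$$
On the other hand,
$$H^{1/2}|(1-L^{-2}\tau\Delta_y)\mathsf G|\lesssim L^{-1}\bar\kappa|v_i|H^{-1/2}\mathbf 1_{\{|\ell_i-\ell_i'|\le1/L\}}.$$
Hence (4.7) gives $\int_0^1|\langle q_t,\nabla_y\cdot\mathsf G\rangle|dt\lesssim\|F_+^{-1/2}q\|\sqrt{M|E|/L}$.

Divide (4.18) by $MH$, sum over $i$, and use $L^2/(MH)\le1$. We get
$$[\mathsf k]\lesssim[\Xi]+\|F_+^{-1/2}q\|\sqrt{\frac{|E|}{ML}}+\frac{\|m\|_\infty|E|}L.\tag{4.19}$$

*Step 6: the endpoints.* As $t\uparrow1$, $q_t\to q$ in $L^2$ and $H\to F_+$ a.e. Split the pairing according to whether $H\le4\delta$. Use (4.6) on that set, and (4.8), (4.12) on its complement. This gives
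$$\limsup_{t\uparrow1}\langle q_t,\kappa_t\rangle\lesssim|E|^{1/2}\|\mathbf 1_{\{F_+\le4\delta\}}q\|+\|m\|_\infty|E|M^{-1/2}.$$
At $t=0$ we have $g_0'\ge e^{-1/2}g_0$ on the support of $q_0$. By (2.3), $\|m-\rho*P_1m\|\le C\|\nabla m\|\le C\sqrt{\mathcal E}$. Therefore
$$e^{1/2}\langle q_0,\kappa_0\rangle\ge\int_E\rho*P_1m\ge\int_Em-C\sqrt{\mathcal E|E|}.$$
Insert these bounds, (4.15) and (4.19) into (4.14). Since $M^{-1/2}\le1/L$, (4.2) follows. $\square$

### 4.2 The Main Theorem

We need a form of the classical smoothing property of the X-ray transform.

**Lemma 4.1.** *Let $n\ge2$, let $O\subset\mathbb R^n$ be a ball, let $F:\mathbb R^n\to[0,1]$ be Borel, and let $0<r\le1$. Then*
$$\int_O\int_{\mathbb S^{n-1}}\sup_{0\le l\le1}\Big|\int_0^l(F-P_{r^2}F)(x+s\mathbf e)\,ds\Big|^3d\mathbf e\,dx\le C_O\,r.$$

*Proof.* The inner integral is $1$-Lipschitz in $l$ and vanishes at $0$. So the cube of its supremum is at most three times the integral of its square, and it suffices to bound that square for each fixed $l$.

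Cutting $F$ off at distance $2$ from $O$ changes the integrand $F-P_{r^2}F$ by at most $Cr^2$. After this cutoff, apply Plancherel in $x$, together with
$$\int_{\mathbb S^{n-1}}\min(1,4|\xi\cdot\mathbf e|^{-2})\,d\mathbf e\le C/|\xi|,\qquad(1-e^{-r^2|\xi|^2/2})^2\le r|\xi|.\qquad\square$$

**Theorem 4.1.** *For every $n\ge2$ there is $a_n<\infty$ with the following property. Assume $(\mathrm S_a)$ with $a\ge a_n$, and let $\mathbf u:[t_0,T]\times\mathbb R^n\to U$ be Borel. If (3.1) has an $\mathbb F$-adapted solution on $[t_0,T]$ for one $x_0$, then, for a.e. $t\in(t_0,T)$, the function $\mathbf u(t,\cdot)$ is a.e. constant.*

*Proof.* Define $a_n$ by
$$(2a_n-1)/6=2C_n+3n+14,$$
where $C_n\ge0$ comes from Proposition 4.1. Since $\omega_a$ increases with $a$, we may take $a=a_n$. We use the notation of Section 3 and fix a compact interval $\mathcal T\subset(t_0,T)$.

*Step 1: level functions.* Let $\psi(r)=c\,r\log^{2a-1}(e/r)$, with $c>0$ chosen so that $\psi\le1/e$ on $[0,1]$. For $|s|\le1$ put
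$$\psi_\pm(s)=\psi(|s|)\exp(\mathbf 1_{\{\pm s>0\}}).$$
For small $\delta$,
$$\int_0^1\frac{dr}{\psi(r)}<\infty,\qquad|\{r:\psi(r)\le4\delta\}|\le C\delta\log^{1-2a}(1/\delta).\tag{4.20}$$
Moreover, for $u_1,u_2\in[0,1]$,
$$\int_0^1\big|\sqrt{\psi_\pm(u_1-\lambda)}-\sqrt{\psi_\pm(u_2-\lambda)}\big|^2d\lambda\le C\omega_a(|u_1-u_2|)^2.\tag{4.21}$$
To check (4.21), put $r=|u_1-u_2|$. The region $|u_1-\lambda|\le2r$ contributes at most $Cr\psi(r)$. By the mean value theorem, the rest contributes at most $Cr^2\int_r^1\log^{2a-1}(e/s)\,ds/s$.

For large $k$, choose
$$\eta_k=2^{-k},\quad L=k^{(2a-1)/3},\quad M=\eta_k^{-1}L^{-1/2},\quad\delta_k=L^2/M,\quad\beta=8\log M,\quad r_k=\beta^3\eta_k.$$
For $t\in\mathcal T$ and $\lambda\in[0,1]$ define
$$F_{k,\pm}=\max\{\delta_k,\psi_\pm(\mathbf u(t,\cdot)-\lambda)\},\qquad R_k=\log\frac{P_{r_k^2}F_{k,+}}{P_{r_k^2}F_{k,-}},$$
and, for $k\le N$,
$$E_k=\{x:|R_k(x)|\le1/2,\ m_k(t,x)\ge k^{-2}\}.$$
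The functions $F_{k,\pm}$ satisfy (4.1), and $E_k$ has finite measure. Note that $F_{k,\pm}$ and $R_k$ do not depend on $N$.

*Step 2: the sets $E_k$ are small.* Apply Proposition 4.1 to $r_k^nq_k(r_kx,r_ky)$, $F_{k,\pm}(r_k\cdot)$ and $r_k^{-1}E_k$. This scaling preserves the $L^2$ norm of the kernel, and the new marginal is $m_k(t,r_k\cdot)$. The first term of $\mathcal E$ becomes
$$\|(r_k^{-2}-\Delta_y)^{-1/2}\mathsf Dq_k\|^2\le\beta^6\|(\eta_k^{-2}-\Delta_y)^{-1/2}\mathsf Dq_k\|^2.$$
By (3.6), (4.20), (4.21) and $\beta\le6k$,
$$\begin{aligned}&\int_{\mathcal T}\int_0^1\Big(M\mathcal E+\frac{\|F_{k,+}^{-1/2}q_k\|^2}{ML}+\|\mathbf 1_{\{F_{k,+}\le4\delta_k\}}q_k\|^2\Big)d\lambda\,dt\\&\qquad\le Ck^7\eta_k^{-n}\Big(M\eta_k^2+\frac1{ML}+\delta_kk^{1-2a}\Big)=3Ck^7\eta_k^{1-n}L^{-1/2}.\end{aligned}$$
On $E_k$ we have $m_k\ge k^{-2}$, while $\|m_k\|_\infty\le C$. For $k\ge k_0$, with $k_0$ independent of $N$, the last term of (4.2) can thus be absorbed into the left side. Squaring and scaling back, we obtain
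$$\int_{\mathcal T}\int_0^1|E_k|\,d\lambda\,dt\le Ck^{2C_n+3n+11}L^{-1/2}\eta_k=Ck^{-3}\eta_k.\tag{4.22}$$

*Step 3: restriction to segments.* Fix a ball $O$. For $(t,\lambda,x,\mathbf e)\in\mathcal T\times[0,1]\times O\times\mathbb S^{n-1}$, restrict all functions to the segment $x+s\mathbf e$, $0\le s\le1$, and regard them as functions of $s$.

By Proposition 3.1(ii), we may pass to a subsequence of $N$ such that, for almost every parameter, $o_j\to0$ in $H^1(0,1)$ for each $j$. We use continuous representatives of $o_j$ and $m_k$, so that (3.5) holds on the whole segment.

By (3.7) and (4.22), the quantity
$$\Sigma_N=\sum_{k=k_0}^N\Big(\frac k{\eta_k}\,|\{s:x+s\mathbf e\in E_k\}|+k^{-3}\int_0^1|\partial_sm_k|^2ds\Big)$$
has integral over the parameters bounded uniformly in $N$. For almost every parameter, the following three statements hold.

(a). Along a further subsequence, $\Sigma_N\le\mathsf C<\infty$. This is Fatou's lemma. The subsequence and $\mathsf C$ may depend on the parameter.

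(b). For all large $k$ and all intervals $I\subset[0,1]$,
$$\Big|\int_I\big(P_{r_k^2}F_{k,\pm}-\psi_\pm(\mathbf u-\lambda)\big)ds\Big|\le2\eta_k^{1/4}+\delta_k.$$
This follows from Lemma 4.1 and the Borel-Cantelli lemma, since $\sum_kr_k\eta_k^{-3/4}<\infty$.

(c). For some $\mathsf c>0$, $\int_I\psi(|\mathbf u-\lambda|)\,ds\ge\mathsf c|I|^2$ for all such $I$. Indeed, $\int_0^1\psi(|\mathbf u-\lambda|)^{-1}ds<\infty$ by (4.20) and Fubini, and Cauchy-Schwarz applies.

*Step 4: no sign change is possible.* Fix such a parameter. Suppose that $\mathbf u-\lambda$ takes both signs on subsets of the segment of positive measure. Then
$$l\mapsto\int_0^l(\psi_+-\psi_-)(\mathbf u-\lambda)\,ds$$
is not monotone, so it has an interior local extremum $s_*$. Assume it is a maximum. The other case is symmetric.

For large $k$ and $I=[s_*-k^{-7},s_*]$, maximality and (c) give
$$\int_I\psi_+(\mathbf u-\lambda)\,ds\ge\int_I\psi_-(\mathbf u-\lambda)\,ds\ge\mathsf ck^{-14}.$$
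The error in (b) is exponentially small. Hence $R_k\ge-1/4$ somewhere in $I$. In the same way, $R_k\le1/4$ somewhere in $[s_*,s_*+k^{-7}]$. By continuity, $|R_k(s_k)|\le1/4$ for some $s_k$ with $|s_k-s_*|\le k^{-7}$.

By (4.3), $|\nabla R_k|\le C\beta/r_k=C\beta^{-2}/\eta_k$. For large $k$ it follows that $|R_k|\le1/2$ on $[s_k,s_k+\eta_k]$. By (a), if $k>\mathsf C$, a subset of this interval of positive measure lies outside $E_k$. On that subset $m_k<k^{-2}$. Using (a) again,
$$m_k(s_*)\le k^{-2}+(2k^{-7}\cdot\mathsf Ck^3)^{1/2}=(1+\sqrt{2\mathsf C})\,k^{-2}.$$
This holds along the subsequence for $k_1\le k\le N$, with $k_1$ independent of $N$. For $j\ge k_1$, (3.5) now gives
$$\varrho_t(x+s_*\mathbf e)\le o_j(s_*)+(1+\sqrt{2\mathsf C})\sum_{k\ge j}k^{-2}.$$
Let $N\to\infty$ and then $j\to\infty$. This contradicts the positivity of $\varrho_t$.

Thus, for almost every $(t,x,\mathbf e)$, the function $\mathbf u(t,\cdot)-\lambda$ has no such sign change for almost every $\lambda$. So $\mathbf u(t,\cdot)$ is a.e. constant on the segment. Since $O$ and $\mathcal T$ are arbitrary, Fubini's theorem gives $\mathbf u(t,x)=\mathbf u(t,x+z)$ for almost every $(t,x,z)$ with $|z|<1$. The theorem follows. $\square$

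**Remark 4.1.** The obstruction is adaptedness. Under $(\mathrm S_a)$, (3.1) has a weak solution for every Borel law. Take independent Brownian motions $X$ and $\tilde B$, and define $dB=\sigma^\top dX+(I-\sigma^\top\sigma)\,d\tilde B$.

## 5 Example

We first realize the modulus $\omega_a$ by a von Koch curve with decreasing angles. This is a standard type of construction.

**Lemma 5.1.** *For every $a\ge0$ there are $\gamma:[0,1]\to\mathbb R^2$ and $c,C>0$ such that*
$$c\,\omega_a(|u_1-u_2|)\le|\gamma(u_1)-\gamma(u_2)|\le C\omega_a(|u_1-u_2|).$$

*Proof.* Put $L_k=(1+k/k_0)^a$, and define $t_j\ge0$ by $1+t_j^2=(L_j/L_{j-1})^2$. The sequence $t_j$ is nonincreasing. Choose $k_0$ so that $t_1\le1/10$. Let $\epsilon_j(u)=\pm1$ according as the $j$-th binary digit of $u$ is $0$ or $1$. In $\mathbb C=\mathbb R^2$, define
$$\gamma_k(u)=\int_0^u\prod_{j\le k}\big(1+\mathrm i(-1)^jt_j\epsilon_j(s)\big)\,ds.$$
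Then $|\gamma_j-\gamma_{j-1}|\le t_jL_{j-1}2^{-j}$. So $\gamma_k$ converges uniformly to some $\gamma$, and $|\gamma-\gamma_k|\le\frac15L_k2^{-k}$.

On each dyadic interval of length $2^{-k}$, $\dot\gamma_k$ is constant and has modulus $L_k$. The digits of two adjacent intervals end in $01\cdots1$ and $10\cdots0$. By the alternating series bound, the two arguments of $\dot\gamma_k$ differ by at most $4t_1\le2/5$.

If $2^{-k}\le|u_1-u_2|\le2^{1-k}$, the open interval between $u_1$ and $u_2$ meets at most three such intervals. Therefore
$$\big(\cos\tfrac25-\tfrac25\big)L_k|u_1-u_2|\le|\gamma(u_1)-\gamma(u_2)|\le\tfrac75L_k|u_1-u_2|.$$
Finally, $L_k$ is comparable to $\log^a(e/|u_1-u_2|)$. $\square$

**Example 5.1.** Let $n\ge2$, $a\ge0$ and $U=[0,1]$. Put
$$\vartheta(x,u)=c_1\big(\gamma(u),\cos x_1,\sin x_1,\dots,\cos x_n,\sin x_n\big),\qquad\theta=\big(\sqrt{1-|\vartheta|^2},\vartheta\big),$$
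where $c_1>0$ is small enough that $|\vartheta|\le1/2$. For a constant $h_0\ge0$, take
$$b=0,\qquad\sigma\,dB=\sum_{j=1}^{2n+3}\theta_j(x,u)\,dB^j,\qquad f=(2u-1)\sin x_1,\qquad\Phi=0,\qquad h\equiv h_0.$$
Conditions (H1), (H2) and $(\mathrm S_a)$ hold. All coefficients are bounded and smooth in $x$, with bounded derivatives. In the control, $\sigma$ has modulus $C\omega_a$, so it is Hölder continuous of every order below one. For $a=0$, (H3) holds too.

The HJB equation with obstacle does not depend on $a$:
$$\max\big\{W-h_0,\ -W_t-\tfrac12\Delta W+|\sin x_1|\big\}=0,\qquad W(T,\cdot)=0.\tag{5.1}$$

**Theorem 5.1.** *Consider Example 5.1, and let $G$ be a standard normal variable.*

(i). *For every $a\ge0$,*
$$V(t,x)=-\int_0^{T-t}\mathbb E|\sin(x_1+\sqrt r\,G)|\,dr.$$
*This is a $C^{1,2}$ solution of (5.1), with bounded $V_t,V_x,V_{xx}$.*

(ii). *If $a\le1/2$, every law in $\mathcal L$ is admissible and $V^{\rm fb}=V$.*

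(iii). *If $a\ge a_n$, then $V^{\rm fb}(t,x)>V(t,x)$ for every $t<T$ and $x\in\mathbb R^n$. At the origin,*
$$V^{\rm fb}(t,0)\ge\tfrac12V(t,0)>V(t,0).$$
*If also $h_0\ge T$, every admissible law has cost $0$ at $(t,0)$.*

*Proof.* The optimal stopping representation of reflected BSDEs [5, Proposition 2.3], with signs reversed for an upper obstacle, reads
$$J(t,x;u(\cdot))=\operatorname*{essinf}_{\tau}\ \mathbb E\Big[\int_t^\tau f\,ds+h_0\mathbf 1_{\{\tau<T\}}\,\Big|\,\mathcal F_t\Big],$$
where $\tau$ ranges over stopping times in $[t,T]$. Hence
$$-\mathbb E\Big[\int_t^Tf^-ds\,\Big|\,\mathcal F_t\Big]\le J(t,x;u(\cdot))\le\mathbb E\Big[\int_t^Tf\,ds\,\Big|\,\mathcal F_t\Big].\tag{5.2}$$
Under every control, $X-x$ is a Brownian motion independent of $\mathcal F_t$.

(i). Let $W$ be the displayed function. Since $f^-\le|\sin X_1|$, (5.2) gives $V\ge W$. On a time partition, use the control $u(s)=\mathbf 1_{\{\sin X_1(t_i)<0\}}$ for $s\in[t_i,t_{i+1})$. It is constructed interval by interval from Lipschitz equations. As the mesh tends to zero, the upper bound in (5.2) tends to $W$. Thus $V=W$.

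Since $|\sin|$ is Lipschitz, $\|\partial^2P_r|\sin|\|_\infty\le Cr^{-1/2}$. This gives the stated regularity. Finally, $V\le0\le h_0$ and $V_t+\frac12\Delta V=|\sin x_1|$, so (5.1) holds.

(ii). For $\mathbf u\in\mathcal L$, the closed-loop coefficient is bounded and continuous. Its squared increments in space are at most $C\varpi(|x-y|^2)$, where $\varpi(r)=r\log(e+1/r)$. This function is concave and increasing, and $\int_{0+}dr/\varpi(r)=\infty$. The inequalities of Jensen and Bihari give pathwise uniqueness. Weak existence and pathwise uniqueness imply strong existence [17], so $\mathbf u$ is admissible.

For the laws $\mathbf u_j(t,x)=\min\{1,j(\sin x_1)^-\}$, the running cost converges boundedly to $-|\sin x_1|$. By (5.2), their costs converge to $V$.

(iii). Let $\mathbf u$ be admissible. By Theorem 4.1, and because $X(s)$ has a density, its outcome equals a deterministic function $\bar u(s)$, $ds\otimes d\mathbb P$-a.e. Put $S_r=\sin(x_1+\sqrt r\,G)$. Then
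$$\mathbb E\big((2\bar u(t+r)-1)S_r\big)^-\le\max\{\mathbb ES_r^+,\mathbb ES_r^-\}.$$
By (5.2),
$$V^{\rm fb}(t,x)-V(t,x)\ge\int_0^{T-t}\min\{\mathbb ES_r^+,\mathbb ES_r^-\}\,dr>0.$$
At $x=0$, the right side equals $-\frac12V(t,0)$ by symmetry.

If $h_0\ge T$, the solution of the unreflected BSDE stays below the obstacle, so it solves (2.2). The cost at $(t,0)$ is then $\int_0^{T-t}(2\bar u(t+r)-1)\,\mathbb ES_r\,dr=0$. $\square$

**Remark 5.1.** The restriction $n\ge2$ is needed. For $n=1$ and any $a$, a law in $\mathcal L$ gives a coefficient that is $\frac12$-Hölder in $x$. The Yamada-Watanabe argument [17] then gives pathwise uniqueness, and the proof of (ii) yields $V^{\rm fb}=V$.
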